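# Master problem complexity of bundle methods: a one-cut method with matrix step sizes and nearly matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the master problems needed to minimize a sum $f+h$ of convex functions on $\mathbb R^n$ to accuracy $\varepsilon$. The domain of $h$ lies in a ball of radius $R$, and $h$ is accessible only through master problems. The function $f$ is $G$-Lipschitz and can be queried on the concentric ball of radius $4R$. With $\kappa=GR/\varepsilon$, a randomized one-cut method with matrix step sizes uses $O(\sqrt n\log(n\kappa))$ master problems and $\mathrm{poly}(n,\log\kappa)$ evaluations of $f$. For $n\le\kappa\le\exp\sqrt{n/\log n}$, every randomized method making $\mathrm{poly}(n)$ oracle calls needs $\Omega(\sqrt{n/\log n}\,\log\kappa)$ master problems, whatever convex models it uses. Methods with scalar step sizes and one or two cuts need $\Omega(n)$ master problems once $\kappa>200n^{3/2}$.

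## 1. Introduction

A bundle method alternates between calling an oracle and solving a subproblem, the master problem. Guigues, Monteiro, Tran and Henarejos [10] reduce the cost of the second task. Their Adaptive GPB method, built on the framework of [13], keeps one or two cuts and adjusts a scalar step size between cycles. This raises two questions. How few master problems can a method solve if it may gather polynomially many cuts and use them in any way? Is a well adapted scalar step size enough to reach that number? This paper shows that the number grows like $\sqrt n$, up to logarithms. One cut with a matrix step size reaches it, while one or two cuts with scalar step sizes cannot.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,R)$ for a closed ball. For a positive definite matrix $H$, we set $\|x\|_H=\langle x,Hx\rangle^{1/2}$. We also set $a_+=\max\{a,0\}$. Logarithms are natural, and $n\ge2$.

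The problem under study is
$$
\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\},\tag{1}
$$
under the following conditions, for known $G,R>0$:

- **(A1)** $h$ is proper, closed and convex, and $\operatorname{dom}h\subset B(0,R)$;
- **(A2)** $f$ is convex and $G$-Lipschitz on $B(0,4R)$, and an oracle returns $f(x)$ and a subgradient $f'(x)$ at any point of this ball;
- **(A3)** $h$ is accessible only through *master problems*: the method chooses a convex function $\Gamma:\mathbb R^n\to\mathbb R$ on the basis of earlier answers, and receives the least-norm minimizer of $\Gamma+h$.

An *$\varepsilon$-solution* is a point $x\in\operatorname{dom}h$ with $\phi(x)-\phi_*\le\varepsilon$. Throughout, $\kappa:=GR/\varepsilon\ge1$.

Unlike [10], condition (A2) requires the oracle outside $\operatorname{dom}h$. The hybrid condition $\|f'(u)-f'(v)\|\le2M+L\|u-v\|$ of [10], imposed on $B(0,4R)$, gives (A2) with $G=\|f'(0)\|+2M+4LR$. Condition (A3) allows any number of cuts and any finite convex stabilizing term.

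Complexity results for bundle methods, including the recent [14, 15], count iterations that each contain one oracle call and one master problem. Calls to $h$ are counted separately in [19] and, for a weaker proximal oracle, in [9]. When $h$ is an indicator function, the method of [19] uses $O(\kappa)$ projections and $O(\kappa^2)$ oracle calls. At high accuracy, a classical cutting plane method applied to the sum of $f$ and a Moreau envelope of $h$ uses $O(n\log(n\kappa))$ proximal steps. Lower bounds of order $\kappa$ for two-term problems appear in [2, 21], for restricted classes of methods or in much higher dimension than is needed here.

We prove three results under (A1)–(A3).

1. A randomized method, Matrix OneCut, finds an $\varepsilon$-solution with $O(\sqrt n\log(n\kappa))$ master problems and $\mathrm{poly}(n,\log\kappa)$ oracle calls (Theorem 3.3).
2. Among randomized methods with $\mathrm{poly}(n)$ oracle calls, this count is optimal up to a factor $O(\sqrt{\log n})$ when $n\le\kappa\le\exp\sqrt{n/\log n}$. For indicator functions $h$ and $100\le\kappa\le n$, the optimal count is $\min\{\kappa,\sqrt n\}$ up to logarithmic factors (Theorem 4.1 and Corollary 4.4).
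3. If $n\ge8$ and $\kappa>200n^{3/2}$, master problems with $b$ cuts and a scalar step size must be solved more than $(n-7)/(4(b+1))$ times, even when $f$ is known (Theorem 4.5). This covers both variants of Adaptive GPB, under every rule for adapting the step size.

The ingredients of the upper bound are known. Matrix step sizes in bundle methods go back at least to [12]. Proximal path following with an explicit barrier takes a number of steps proportional to the square root of the barrier parameter [20]. We replace the explicit barrier by the entropic construction of [7] and estimate its derivatives by sampling, as in [1, 3, 11].

The main new step is Theorem 4.1. Its closest predecessor is the bound of Bubeck, Jiang, Lee, Li and Sidford [8] for parallel methods. Their "wall" function hides about $\sqrt n$ directions from batches of simultaneous queries. Our wall is adapted from theirs and from the bodies with hidden spikes in [6], and we split a chain between two functions as in [2, 21]. Here the queries to $f$ are fully sequential. Moreover, each link of the chain is coupled to the wall so that its slack decays geometrically, which produces the factor $\log\kappa$.

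Section 2 presents the method, and Section 3 bounds its complexity. Section 4 gives the two families of hard instances. Section 5 concludes, and the Appendix proves a lemma on log-concave measures.

## 2. Matrix OneCut

The OneCut variant of [10] minimizes an affine minorant of $f$, plus $h$, plus $\|u-x^c\|^2/(2\lambda)$. We replace $\lambda$ by a positive definite matrix $\Lambda$. Dropping the constant term of the cut, whose slope we write as $-v$, the master problem becomes
$$
y=\operatorname*{argmin}_u\Big\{-\langle v,u\rangle+h(u)+\tfrac12\|u-x^c\|_{\Lambda^{-1}}^2\Big\}.\tag{2}
$$
The method consists of:

- a blackbox that estimates the mean and covariance of a distribution built from $f$;
- a subroutine that turns these estimates into $(x^c,\Lambda)$, solves (2), and updates the slope;
- a main loop that gradually concentrates the distribution.

We fix $\beta=10^{-3}$. No constant has been optimized.

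### 2.1 Moment estimation blackbox

Let $K\subset B(0,4R)$ be the ball chosen in the main loop. For $t>0$ and $v\in\mathbb R^n$, let $\pi_{t,v}$ be the probability measure on $K$ with density proportional to
$$
\exp\big(-t[f(x)+\langle v,x\rangle]\big).
$$

---
**Moment Estimation (ME)**

**Inputs:** $(t,v)$.

**Output:** $(\hat m,\hat\Sigma)$ such that the mean $m$ and covariance $\Sigma$ of $\pi_{t,v}$ satisfy
$$
\|\hat m-m\|_{\Sigma^{-1}}\le\beta^2,\qquad(1-\beta)\Sigma\preceq\hat\Sigma\preceq(1+\beta)\Sigma.\tag{3}
$$

---

ME does not involve $h$. We implement it by the empirical mean and covariance of independent samples, so (3) holds with high probability.

### 2.2 Matrix OneCut subroutine

---
**Subroutine**

0. **Inputs:** $(t,v)$.
1. Compute $(\hat m,\hat\Sigma)=\mathrm{ME}(t,v)$, and set $x^c=\hat m$ and $\Lambda=t\hat\Sigma$.
2. Compute the solution $y$ of (2), and set $v^+=v-\Lambda^{-1}(y-x^c)$.
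3. **Output:** $(y,v^+)$.

---

The optimality condition for (2) gives $v^+\in\partial h(y)$. We call one execution of the subroutine a cycle.

### 2.3 Main loop of Matrix OneCut

---
**Main loop**

0. Compute $y_0=\operatorname{argmin}_u\{h(u)+G\|u\|^2/(2R)\}$. Set $v_0=-Gy_0/R$, $K=B(y_0,3R)$, $t_1=\beta/(48GR)$ and $k=1$.
1. If $t_k\ge4n/\varepsilon$, **stop** and output $y_{k-1}$.
2. Let $(y_k,v_k)$ be the output of the subroutine with input $(t_k,v_{k-1})$.
3. Set $t_{k+1}=(1+\beta^2/\sqrt n)\,t_k$ and $k\leftarrow k+1$, and go to step 1.

---

*Remark on the cut and the parameters.* The cut used in cycle $k$ is the largest affine minorant of $f$ on $K$ with slope $-v_{k-1}$. Its constant term is never needed, and it is not formed by the bundle update of [10]. The method uses only values of $f$. Overestimates of $G$ and $R$ affect its cost only through $\log\kappa$.

## 3. Complexity analysis

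This section proves Theorem 3.3. We show that

- (i) $y_{k-1}$ stays close to the mean of $\pi_{t_k,v_{k-1}}$;
- (ii) this closeness implies $\phi(y_{k-1})-\phi_*\le4n/t_k$;
- (iii) each call to ME has polynomial cost.

The required properties of log-concave measures are collected in the next lemma, which is proved in the Appendix.

**Lemma 3.1.** *Let $F$ be convex and Lipschitz on a ball $K$, and let $t>0$. Let $\pi$ have density proportional to $e^{-tF}$ on $K$, with mean $m$ and covariance $\Sigma$. Let $\pi'$ be a probability measure with density $D$ relative to $\pi$, mean $m'$ and covariance $\Sigma'$. Set $\chi=\|D-1\|_{L^2(\pi)}$.*

*(a) If $\chi\le1/200$, then $\|m'-m\|_{\Sigma^{-1}}\le\chi$ and $\Sigma'\succeq\Sigma/2$.*

*(b) If $D\propto e^{\langle\theta,\cdot\rangle}$ and $s:=\|\theta\|_\Sigma\le1/500$, then $\chi\le1/200$ and $\|m'-m-\Sigma\theta\|_{\Sigma^{-1}}\le125s^2$.*

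*(c) If $D\propto e^{-\alpha tF}$ with $\alpha>0$, then $\chi^2\le e^{n\alpha^2}-1$.*

*(d) If $y\in\operatorname{int}K$ and $\|y-m\|_{\Sigma^{-1}}\le1/10$, then $F(y)\le\min_KF+4n/t$.*

Let $F_k=f+\langle v_{k-1},\cdot\rangle$, and let $m_k$ and $\Sigma_k$ be the mean and covariance of $\pi_{t_k,v_{k-1}}$.

**Proposition 3.2.** *If (3) holds in cycles $1,\dots,k-1$, then*
$$
\|y_{k-1}-m_k\|_{\Sigma_k^{-1}}\le\beta,\tag{4}
$$
$$
\phi(y_{k-1})-\phi_*\le\frac{4n}{t_k},\qquad\|v_{k-1}\|\le G+\frac{4n}{t_kR}.\tag{5}
$$

*Proof.* We prove (4) by induction. Since $\|v_0\|\le G$, the function $t_1F_1$ varies by at most $t_1\cdot2G\cdot6R=\beta/4$ on $K$. The density of $\pi_{t_1,v_0}$ relative to the uniform measure on $K$ is therefore within $\beta/2$ of $1$. The uniform measure has mean $y_0$, so Lemma 3.1(a) gives (4) for $k=1$.

Assume (4) for $k$, and (3) in cycle $k$. Put
$$
\theta=-t_k(v_k-v_{k-1})=\hat\Sigma^{-1}(y_k-\hat m).
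$$
We have $v_k\in\partial h(y_k)$ and $v_{k-1}\in\partial h(y_{k-1})$. Monotonicity of $\partial h$ gives $\langle\theta,y_k-y_{k-1}\rangle\le0$, and the Cauchy–Schwarz inequality then yields
$$
\|\theta\|_{\hat\Sigma}=\|y_k-\hat m\|_{\hat\Sigma^{-1}}\le\|y_{k-1}-\hat m\|_{\hat\Sigma^{-1}}.
$$
By (3) and (4),
$$
s:=\|\theta\|_{\Sigma_k}\le\frac{\beta+\beta^2}{1-\beta}\le1.01\beta.
$$

Let $m'$ and $\Sigma'$ be the moments of $\pi_{t_k,v_k}$. Its density relative to $\pi_{t_k,v_{k-1}}$ is proportional to $e^{\langle\theta,\cdot\rangle}$. Since $y_k=\hat m+\hat\Sigma\theta$,
$$
y_k-m'=(\hat m-m_k)+(\hat\Sigma-\Sigma_k)\theta-(m'-m_k-\Sigma_k\theta).
$$
Hence (3) and Lemma 3.1(a),(b) give
$$
\|y_k-m'\|_{\Sigma_k^{-1}}\le\beta^2+\beta s+125s^2\le130\beta^2,\qquad\Sigma'\succeq\Sigma_k/2.
$$
Now pass from $t_k$ to $t_{k+1}$. Lemma 3.1(c) with $\alpha=\beta^2/\sqrt n$ gives $\chi\le2\beta^2$. Thus $\|m_{k+1}-m'\|_{(\Sigma')^{-1}}\le2\beta^2$ and $\Sigma_{k+1}\succeq\Sigma'/2$. It follows that
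$$
\|y_k-m_{k+1}\|_{\Sigma_{k+1}^{-1}}\le\sqrt2\,(130\sqrt2+2)\beta^2\le\beta,
$$
which completes the induction.

For (5), write $y=y_{k-1}$ and $v=v_{k-1}$. Since $\|y-y_0\|\le2R$, we have $B(y,R)\subset K$. By (4) and Lemma 3.1(d),
$$
F_k(y)\le F_k(u)+4n/t_k\qquad\text{for all }u\in K.\tag{6}
$$
For $u\in\operatorname{dom}h\subset K$, the inclusion $v\in\partial h(y)$ gives $\phi(y)-\phi(u)\le F_k(y)-F_k(u)$. This proves the first bound. If $v\ne0$, taking $u=y-Rv/\|v\|$ in (6) gives $R\|v\|\le GR+4n/t_k$, which is the second. ∎

**Theorem 3.3.** *Under (A1)–(A3), Matrix OneCut can be implemented so that it returns an $\varepsilon$-solution with probability at least $9/10$. It solves at most*
$$
\bar T=1+\left\lceil\frac{\log(192\,n\kappa/\beta)}{\log(1+\beta^2/\sqrt n)}\right\rceil=O\big(\sqrt n\,\log(n\kappa)\big)
$$
*master problems, all of the form (2). The number of evaluations of $f$, and of arithmetic operations outside the master problems, is polynomial in $n$ and $\log\kappa$.*

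*Proof.* The bound $\bar T$ follows from the definition of $t_k$. If (3) holds in every cycle, then the output is an $\varepsilon$-solution by (5).

To implement ME we use the rounding and sampling algorithms of Lovász and Vempala [16], in the following form. Let $V$ be convex and $\ell$-Lipschitz on a ball of radius $\rho$. Then the density proportional to $e^{-V}$ on that ball can be sampled within total variation distance $\eta$, using a number of evaluations and operations polynomial in $n$, $\log(2+\ell\rho)$ and $1/\eta$.

Suppose that cycle $k$ is executed and that (3) held in the earlier cycles. Then $t_k<4n/\varepsilon$, so (5) shows that $t_kF_k$ is $(12n\kappa/R)$-Lipschitz on $K$. One sample therefore costs $\mathrm{poly}(n,\log\kappa,1/\eta)$.

Consider $S$ exact independent samples $z_i$, in coordinates where $m_k=0$ and $\Sigma_k=I$. Their average has expected squared norm $n/S$. By the moment bound (13) in the Appendix,
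$$
\mathbb E\Big\|\frac1S\sum_iz_iz_i^\top-I\Big\|_{\mathrm{Frob}}^2\le\frac{8^4n^2}{S}.
$$
By Markov's inequality, (3) fails with probability $O(n^2/S)$. Choose $S=O(n^2\bar T)$ so that this probability is at most $1/(20\bar T)$, and take $\eta=1/(20S\bar T)$. A union bound over the first failing cycle shows that (3) holds throughout with probability at least $9/10$. We abort any run that exceeds the resulting polynomial budget or produces a singular $\hat\Sigma$. ∎

## 4. Lower bounds

The methods in this section may be randomized and may perform unlimited computation. They are measurable, and their query budgets are enforced whatever answers they receive. In both families of instances, $h$ is the indicator function of a compact convex set $X$ containing $0$, and $f$ is convex and Lipschitz on all of $\mathbb R^n$. The oracle may be called anywhere and returns the least-norm subgradient.

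### 4.1 SpikedChain

**Theorem 4.1.** *Let $Q\ge\max\{n,20\}$ and $5\le p\le\sqrt{n/(48\log Q)}$. Let $T$ be an integer with*
$$
0\le T\le\min\Big\{\frac{p^2}2,\ \frac p5\log\frac{\kappa}{7p}\Big\}.
$$
*For every method that makes at most $Q$ oracle calls and solves at most $T$ master problems, there is an instance satisfying (A1)–(A3) on which it returns an $\varepsilon$-solution with probability at most $1/10$.*

We construct the instance for particular values of $G$ and $R$ and rescale it at the end. Set
$$
N=2T+2,\qquad q=1-\frac1p,\qquad\tau=\frac{1-q}{2\sqrt q},\qquad\delta=q^N.
$$
Since $q\ge4/5$ and $N\le p^2+2$,
$$
N\le\frac n2,\qquad N\tau^2\le\frac12,\qquad\tau\ge\frac1{2p},\qquad\frac{\tau q}{1-q^2}=\frac{\sqrt q}{2(1+q)}\le\frac14.\tag{7}
$$

Let $u_1,\dots,u_N$ be orthonormal, and write $x_j=\langle u_j,x\rangle$. For $1\le r\le N$ and $1\le j<N$, define
$$
W_r(x)=\min_{z\in\mathbb R^r}\Big\{\tau\|z\|_1+\Big(\delta^2+\Big\|x-\sum_{i\le r}z_iu_i\Big\|^2\Big)^{1/2}\Big\},
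\qquad
c_j(x)=\tau\sum_{i\le j}x_i+\frac{x_j-x_{j+1}}{4\tau}.
$$
Each $W_r$ is convex and $1$-Lipschitz. The wall $W=W_N$ resembles the Euclidean norm, except that its level sets have long spikes in the directions $\pm u_j$. The odd links $c_j$ are placed in $X$ and the even links in $f$:
$$
X=\big\{x:\ \|x\|\le\sqrt{2p},\ \ W(x)\le1,\ \ c_j(x)\le1\text{ for odd }j\big\},
$$
$$
f(x)=2\sqrt q-x_1+8\tau\sum_{j\text{ even}}q^j\big(\max\{c_j(x),W(x)\}-1\big)_+ .
$$

Let $P_r$ be the orthogonal projection onto $\{u_1,\dots,u_r\}^\perp$, and put
$$
\omega_r(x)=\big(\delta^2+\|P_rx\|^2\big)^{1/2},\qquad
\mathcal U_r=\{x:\ |x_j|<\tau\,\omega_r(x)\text{ for all }j>r\}.
$$
The set $\mathcal U_r$ is open. The next lemma shows that the spikes and links with index greater than $r$ have no effect on it.

**Lemma 4.2.** *For $x\in\mathcal U_r$,*
$$
W(x)=W_r(x)\ge\tau\sum_{i\le r}x_i+(1-r\tau^2)\,\omega_r(x),\tag{8}
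$$
*and $c_j(x)\le W(x)$ for $r<j<N$.*

*Proof.* Take $z\in\mathbb R^N$. Set $y=x-\sum_{i\le r}z_iu_i$ and $\rho=(\delta^2+\|y\|^2)^{1/2}$, so that $\rho\ge\omega_r(x)$. The gradient inequality for $(\delta^2+\|\cdot\|^2)^{1/2}$ at $y$ gives
$$
\Big(\delta^2+\Big\|y-\sum_{j>r}z_ju_j\Big\|^2\Big)^{1/2}\ge\rho-\sum_{j>r}\frac{z_jx_j}\rho\ge\rho-\tau\sum_{j>r}|z_j|.
$$
Setting $z_j=0$ for $j>r$ therefore does not increase the objective defining $W(x)$. Hence $W(x)=W_r(x)$.

Next, $\rho^2=\omega_r(x)^2+\sum_{i\le r}(x_i-z_i)^2$. By the Cauchy–Schwarz inequality,
$$
\rho\ge\sqrt{1-r\tau^2}\,\omega_r(x)+\tau\sum_{i\le r}(x_i-z_i).
$$
Adding $\tau\sum_{i\le r}|z_i|$ and minimizing over $z$ proves (8).

Finally, for $r<j<N$ the definition of $\mathcal U_r$ gives
$$
c_j(x)\le\tau\sum_{i\le r}x_i+\Big((N-r)\tau^2+\frac12\Big)\omega_r(x).
$$
By (7) and (8), the right-hand side is at most $W(x)$. ∎

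**Lemma 4.3.** *The function $f$ is convex and $2\sqrt{2p}$-Lipschitz, and $\min_Xf\le0$. Moreover, $f(x)\ge q^{2r}$ whenever $1\le r<N$ and $x\in X\cap\mathcal U_r$.*

*Proof.* Convexity is clear. Since $\tau\sqrt N\le1$, every subgradient of $f$ has the form
$$
-u_1+2\sum_{j\text{ even}}\theta_jq^j(u_j-u_{j+1})+8\tau\sum_{j\text{ even}}q^jg_j,\qquad\theta_j\in[0,1],\quad\|g_j\|\le1.
$$
The summands of the middle term are orthogonal, so its norm is at most $2\big(2q^4/(1-q^4)\big)^{1/2}\le\sqrt{2p}$. By (7), the last term has norm at most $2$. The total is at most $3+\sqrt{2p}\le2\sqrt{2p}$.

For any $x$, define
$$
a_i=1-\tau\sum_{l\le i}x_l\quad(0\le i\le N),\qquad
d_i=\frac{a_{i+1}-qa_i}{\tau}=2\sqrt q\,a_i-x_{i+1}\quad(0\le i<N).
$$
We have $x_j-x_{j+1}=(a_{j-1}-2a_j+a_{j+1})/\tau$ and $4\tau^2q=(1-q)^2$. Therefore
$$
4\tau^2q\,(1-c_j(x))=(1+q^2)a_j-qa_{j-1}-qa_{j+1}=\tau(d_{j-1}-qd_j),
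$$
that is,
$$
q^{j-1}d_{j-1}-q^jd_j=4\tau q^j\,(1-c_j(x)).\tag{9}
$$

Consider $x^*=2\sqrt q\sum_{j\le N}q^{j-1}u_j$. At this point $a_i=q^i$ and $d_i=0$, so $c_j(x^*)=1$ for all $j$ by (9). Also $W(x^*)\le1-q^N+\delta=1$ and $\|x^*\|^2\le4q/(1-q^2)\le2p$. Thus $x^*\in X$ and $f(x^*)=0$.

Now let $x\in X\cap\mathcal U_r$. From $W(x)\le1$ and (8) we get $a_r\ge\omega_r(x)/2>0$. Hence $x_{r+1}\le2\tau a_r$, and
$$
d_r\ge(2\sqrt q-2\tau)\,a_r\ge a_r>0.\tag{10}
$$
Let $V=4\tau\sum_jq^j(c_j(x)-1)_+$. Only even $j$ contribute to this sum, so $f(x)\ge d_0+2V$. Summing (9) over $i<j\le r$ gives
$$
q^id_i\ge q^rd_r-V\qquad(0\le i\le r).\tag{11}
$$
The case $i=0$, together with (10), shows that
$$
f(x)\ge q^ra_r+V.\tag{12}
$$
Relations (10) and (11) also give $d_i\ge-Vq^{-i}$ for $i\le r$. Solving $a_{i+1}=qa_i+\tau d_i$ with $a_0=1$, and using (7), we obtain
$$
q^ra_r=q^{2r}+\tau\sum_{i<r}q^{2r-1-i}d_i\ge q^{2r}-\frac{\tau q}{1-q^2}V\ge q^{2r}-\frac V4.
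$$
Combined with (12), this gives $f(x)\ge q^{2r}$. ∎

*Proof of Theorem 4.1.* Draw $(u_1,\dots,u_N)$ uniformly among orthonormal frames. It suffices to bound the probability of success after fixing the random seed of the method.

For odd $r$, obtain $f_r$ from $f$ by replacing $W$ with $W_r$ and deleting from the maxima each $c_j$ with $j>r$. For even $r$, obtain $X_r$ from $X$ by replacing $W$ with $W_r$ and deleting the constraints $c_j\le1$ with $j>r$. Because of the parities, $f_r$ and $X_r$ depend only on $u_1,\dots,u_r$. By Lemma 4.2, they coincide on $\mathcal U_r$ with $f$ and $X$ respectively.

Consider a simulated run, which starts with $r=1$ and records pairs (point, level) as follows.

- An oracle call at $x$ is answered using $f_r$. We record $(x,r)$.
- A master problem $\Gamma$ is answered by the least-norm minimizer $x$ of $\Gamma$ on $X_{r+1}$. We record $(x,r+1)$ and increase $r$ by $2$.
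- The output $\hat x$ is recorded as $(\hat x,r)$.

All levels are at most $2T+1=N-1$.

The event that the $i$-th record has level $r$ is determined by $u_1,\dots,u_r$. On that event, so is the recorded point $x$. Given these vectors, each $u_j$ with $j>r$ is uniform on the unit sphere of a space of dimension $n-r\ge n/2$. The spherical cap bound [4] and (7) give, conditionally,
$$
\mathbb P\big(|x_j|>\tau\|P_rx\|\big)\le2e^{-(n-r)\tau^2/2}\le2e^{-n/(16p^2)}\le2Q^{-3}.
$$
There are at most $(Q+T+1)N\le Q^2$ pairs $(i,j)$. So, with probability at least $1-2/Q\ge9/10$, every record $(x,r)$ satisfies $x\in\mathcal U_r$.

On this event every simulated answer is the true answer. For an oracle call, $f$ and $f_r$ agree near the query point. For a master problem, $X$ and $X_{r+1}$ agree near the simulated answer $x$. Hence $x$ minimizes $\Gamma$ on $X$ locally, and therefore globally. The two solution sets also agree near $x$, so by convexity $x$ has least norm in both.

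The true run thus equals the simulated run. By Lemma 4.3, its output either lies outside $X$ or has optimality gap at least $q^{4T+2}$.

Finally, replace $X$ by $(R/\sqrt{2p})X$ and $f$ by $\frac{GR}{4p}f(\sqrt{2p}\,\cdot/R)$. The new instance satisfies (A1) and (A2). Since $q^2\ge0.64$ and $-\log q\le5/(4p)$, the gap becomes at least
$$
\frac{GR}{4p}\,q^{4T+2}>\frac{GR}{7p}\,e^{-5T/p}\ge\varepsilon.\qquad∎
$$

Let $\mathcal T$ be the least $T$ for which some method, using at most $Q$ oracle calls and $T$ master problems, returns an $\varepsilon$-solution with probability at least $9/10$ on every instance of (A1)–(A3) in which $h$ is an indicator function.

**Corollary 4.4.** *Let $Q=n^C$, where $C$ is any sufficiently large fixed constant. For all large $n$, with implied constants depending only on $C$:*

| Range of $\kappa$ | Lower bound on $\mathcal T$ | Upper bound on $\mathcal T$ |
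|---|---|---|
| $100\le\kappa\le\sqrt{n/\log n}$ | $\Omega(\kappa)$ | $O(\kappa)$ |
| $\sqrt{n/\log n}\le\kappa\le n$ | $\Omega(\sqrt{n/\log n})$ | $O(\sqrt n\log n)$ |
| $n\le\kappa\le\exp\sqrt{n/\log n}$ | $\Omega(\sqrt{n/\log n}\,\log\kappa)$ | $O(\sqrt n\log\kappa)$ |

*Proof.* The first upper bound is [19, Theorem 1], which uses $O(\kappa)$ projections and $O(\kappa^2)$ oracle calls in $B(0,R)$. The other two follow from Theorem 3.3, since $\log\kappa\le\sqrt n$.

For the lower bounds, apply Theorem 4.1 with $p=\min\{\kappa/20,\sqrt{n/(48\log Q)}\}$. Then $\log(\kappa/(7p))\ge1$, so $\mathcal T>p/5$. In the third range we also have $\log(\kappa/(7p))\ge\frac12\log\kappa$ and $p=\Omega(\log\kappa)$, so $\mathcal T=\Omega(p\log\kappa)$. ∎

### 4.2 HiddenRotation

Call a master problem *scalar with $b$ cuts* if
$$
\Gamma(u)=\max_{1\le i\le b}\{\alpha_i+\langle s_i,u\rangle\}+\frac1{2\lambda}\|u-x^c\|^2,\qquad\lambda>0.
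$$
The data $\alpha_i,s_i,x^c,\lambda$ are arbitrary and may change at every call. The OneCut and TwoCuts variants of Adaptive GPB have $b=1$ and $b=2$.

The next proof reduces these master problems to matrix-vector products. Lower bounds of order $n$ for such products are known for linear regression [5]. We use a direct argument based on the sign of a determinant.

**Theorem 4.5.** *Let $n\ge8$, $\kappa>200n^{3/2}$ and $T\le(n-7)/(4(b+1))$. Consider a method that solves at most $T$ master problems, all scalar with $b$ cuts. There is an instance satisfying (A1)–(A3) on which it returns an $\varepsilon$-solution with probability at most $1/10$, even if $f$ is given to it in full.*

*Proof.* By scaling, take $G=2$ and $R=1$, so that $\varepsilon<1/(100n^{3/2})$. Let $\nu$ be the largest even integer with $2\nu\le n$. Then $\nu\ge\max\{4,(n-3)/2\}$. Write points of $\mathbb R^n$ as $(x,y,w)$ with $x,y\in\mathbb R^\nu$. For a Haar distributed orthogonal $\nu\times\nu$ matrix $A$, let
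$$
E=\{(x,Ax,0):x\in\mathbb R^\nu\},\qquad X=E\cap B(0,1),\qquad f(x,y,w)=\|x-y\|-\gamma\langle e_1,x\rangle,
$$
where $\gamma=1/(10\nu)$. The function $f$ is $2$-Lipschitz and does not depend on $A$.

The projection onto $E$ is $P(x,y,w)=\frac12(x+A^\top y,\,Ax+y,\,0)$, which costs two products with $A$ or $A^\top$. Consider a scalar master problem, and project any point of $X$ onto the span of $Ps_1,\dots,Ps_b,Px^c$. The point stays in $X$, the values of the cuts are unchanged, and the distance to $x^c$ does not increase. The solution therefore lies in this span and can be computed from $2(b+1)$ products.

Let $\hat x$ be the first block of the output, and consider the event
$$
\mathcal E=\{\|\hat x-A\hat x\|<\gamma\|\hat x\|\}.
$$
It is determined by at most $2(b+1)T+1\le\nu-1$ adaptively chosen products. By invariance and induction on the number of products, the conditional law of $A$ given their results is uniform on the orthogonal matrices consistent with them. These matrices form a coset of the orthogonal group of a subspace of dimension at least one. Hence $\det A$ is conditionally uniform on $\{-1,1\}$, and $\mathcal E$ is independent of $\det A$.

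Given $\det A=1$, the eigenangles in $[0,\pi]$ have intensity
$$
\frac1\pi+\frac2\pi\sum_{j=1}^{\nu/2-1}\cos^2(j\vartheta)\le\frac\nu\pi;
$$
see [18, Chapter 3]. The event $\mathcal E$ requires an eigenvalue within $\gamma$ of $1$, hence an eigenangle below $\pi\gamma/2$. Therefore
$$
\mathbb P(\mathcal E\mid\det A=-1)=\mathbb P(\mathcal E\mid\det A=1)\le\nu\gamma/2=1/20.
$$

Now condition on $\det A=-1$. Since $\nu$ is even, $A$ fixes a unit vector. Choose such a vector $z$ uniformly at random. By conjugation invariance, $z$ is uniform on the sphere. The density of $\langle e_1,z\rangle$ is at most $\sqrt{\nu/(2\pi)}$, so $|\langle e_1,z\rangle|\ge1/(20\sqrt\nu)$ with probability at least $19/20$. In that case the points $\pm(z,z,0)/\sqrt2$ show that
$$
\phi_*\le-\frac{\gamma}{20\sqrt{2\nu}}\le-\frac1{100n^{3/2}}<-\varepsilon.
$$
Every $\varepsilon$-solution then has $f<0$, so success implies $\mathcal E$. The probability of success given $\det A=-1$ is thus at most $1/20+1/20$. ∎

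## 5. Conclusion

Under (A1)–(A3), at relative accuracy $\varepsilon/(GR)=n^{-2}$ for example, methods with a sufficiently large polynomial budget of oracle calls need $\sqrt n$ master problems, up to logarithmic factors. One cut with a matrix step size attains this count, and richer convex models can save at most a factor $O(\sqrt{\log n})$. One or two cuts with scalar step sizes need order $n$ master problems, however the step size is adapted.

These are oracle complexity results. The sampling in Matrix OneCut is expensive, and we make no claim about its practical speed. Theorem 4.1 has the form of the iteration bound for short-step interior point methods, but it does not apply to linear programs with explicit data.

Three questions remain open here: whether the factor $\sqrt{\log n}$ can be removed, whether the lower bound keeps growing for $\kappa>\exp\sqrt{n/\log n}$, and whether scalar step sizes with polynomially many cuts can match Theorem 3.3.

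## Appendix A. Technical results

We use the following facts from [17, Section 5]. Marginals of log-concave functions are log-concave (Prékopa's theorem). A real log-concave random variable $\zeta$ with mean $0$ and variance $1$ satisfies
$$
\|\zeta\|_{L^j}\le2j\quad(j=1,2,\dots),\qquad\mathbb P(\zeta\ge a)\ge1/e-a\quad(a\ge0).\tag{13}
$$
The second inequality holds because $\mathbb P(\zeta\ge0)\ge1/e$ and the density of $\zeta$ is at most $1$. The computations with $Z$ below are standard in the analysis of simulated annealing [11, 16].

**Proof of Lemma 3.1.** Expectations and $L^j$ norms refer to $\pi$. For $\|a\|_\Sigma=1$, the variable $\zeta=\langle a,x-m\rangle$ satisfies (13).

(a) We have $|\langle a,m'-m\rangle|=|\mathbb E[\zeta(D-1)]|\le\chi$, which gives the first claim. Also,
$$
\mathbb E[\zeta^2D]\ge1-\chi\|\zeta\|_{L^4}^2\ge1-64\chi.
$$
Hence $\langle a,\Sigma'a\rangle\ge1-64\chi-\chi^2\ge1/2$.

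(b) Let $\xi=\langle\theta,x-m\rangle$ and $\psi=e^\xi-1-\xi\ge0$. By (13) and $j!\ge(j/e)^j$,
$$
\|\psi\|_{L^2}\le\sum_{j\ge2}\frac{(4js)^j}{j!}\le\sum_{j\ge2}(4es)^j\le122s^2.
$$
Since $D=(1+\xi+\psi)/(1+\mathbb E\psi)$,
$$
D-1-\xi=\frac{\psi-\mathbb E\psi-\xi\,\mathbb E\psi}{1+\mathbb E\psi},
\qquad\text{so}\qquad
\|D-1-\xi\|_{L^2}\le(1+s)\|\psi\|_{L^2}\le125s^2.
$$
Thus $\chi\le s+125s^2\le1/200$. The second claim follows from the identity $\langle a,m'-m-\Sigma\theta\rangle=\mathbb E[\zeta(D-1-\xi)]$.

(c) Extend $F$ by $+\infty$ outside $K$, and put $Z(\sigma)=\int e^{-\sigma F(x)}dx$ for $\sigma>0$. Then
$$
\sigma^nZ(\sigma)=\int e^{-\sigma F(x/\sigma)}\,dx.\tag{14}
$$
The function $(x,\sigma)\mapsto\sigma F(x/\sigma)$ is jointly convex, so $\sigma^nZ(\sigma)$ is log-concave. Consequently,
$$
1+\chi^2=\frac{Z(t)\,Z((1+2\alpha)t)}{Z((1+\alpha)t)^2}\le\Big(\frac{(1+\alpha)^2}{1+2\alpha}\Big)^n\le e^{n\alpha^2}.
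$$

(d) After a translation and the subtraction of a constant, assume that $\min_KF=F(0)=0$. Then $\sigma F(x/\sigma)$ is nonincreasing in $\sigma$, so the integral (14) is nondecreasing. Its logarithmic derivative at $t$ equals $n/t-\mathbb EF$. Hence $\mathbb EF\le n/t$.

Take $g\in\partial F(y)$. If $g=0$, then $y$ minimizes $F$ and the claim holds. Otherwise, apply (13) with $a=g/\|g\|_\Sigma$ in the definition of $\zeta$. The halfspace $\{x:\langle g,x-y\rangle\ge0\}$ has probability at least $1/e-1/10\ge1/4$, and $F\ge F(y)$ on it. Since $F\ge0$ everywhere, $F(y)/4\le\mathbb EF\le n/t$. ∎
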